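\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hit}{\mathsf{Hit}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\MinHit}{\mathsf{MinHit}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\title{\bf How Should Selfish Defenders Share Their Catch?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identical attackers choose vertices of a network, and $\delta$ selfish defenders independently choose what to monitor. The whole reward for a caught attacker is divided among the defenders who detected him. Mavronicolas, Monien and Papadopoulou studied this game for defenders who monitor edges and divide rewards equally. They asked how bad its equilibria can be, and what other reward-sharing schemes can achieve. We answer both questions.
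\begin{itemize}
\item Suppose the defenders have arbitrary finite strategy sets and detect independently. For any profile of their mixed strategies we give a local sharing scheme, in closed form, under which \emph{every} Nash equilibrium protects the network at least as well as that profile. Applied to an optimal profile, the scheme makes every equilibrium attain the team-maxmin value, the most that independently randomizing defenders can guarantee. It uses no subsidies, fines or withheld rewards.
\item With equal shares on a graph of fractional edge cover number $\rho^*$, the worst equilibrium catches exactly a fraction $1-(1-1/\rho^*)^{\delta}$ of the attackers, and it is computable in polynomial time. With defender-specific strategies and imperfect detection, the Prices of Anarchy and Stability of equal shares are both $e/(e-1)$.
\end{itemize}
Optimal profiles are $\mathcal{NP}$-hard to find. For graphs, we compute in polynomial time a scheme under which every equilibrium has Defense-Ratio at most $\rho^*/\delta+\delta/\rho^*$. No scheme can go below $\rho^*/\delta$.
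\end{abstract}

\section{Introduction}

\subsection{The Model and its Rationale}

A network owner hires $\delta$ independent \emph{defenders} and pays one unit for each \emph{attacker} they catch. Each of $\alpha$ attackers picks a vertex and hopes to escape. Each defender picks a part of the network to monitor and maximizes her own income. Both sides may randomize. The quality of a Nash equilibrium is the expected fraction of attackers caught; its inverse is the \emph{Defense-Ratio}.

Mavronicolas, Monien and Papadopoulou~\cite{MMP} introduced this game for defenders who each monitor one edge of a graph, and who split the reward equally when they catch an attacker together. This division is called \emph{fair share}. They characterized the graphs in which \emph{some} equilibrium meets the lower bound $\max\{1,|V|/2\delta\}$ on the Defense-Ratio. They left open the worst-case equilibria, the power of other reward-sharing schemes, and the complexity of computing and verifying equilibria. They also regarded single edges as a first step towards general subnetworks. We allow arbitrary subnetworks, different options for different defenders, and imperfect detection.

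There is a ceiling on what rewards can achieve. Suppose the owner could dictate a mixed strategy to each defender, to be played independently of the others. Call such a tuple of strategies a \emph{defense}, and let $\OPT$ be the largest fraction of the attackers that a defense can guarantee to catch. This is the \emph{team-maxmin value} of von Stengel and Koller~\cite{vSK}. No Nash equilibrium exceeds it, however the defenders are paid. We ask how close the owner can come when the only decision available is how a reward is split after a joint catch.

\subsection{Contribution}

The owner can reach the ceiling exactly, in every equilibrium. Fix a defense and a vertex $v$, and let $p_d$ be the probability that defender $d$ detects an attack on $v$ in that defense. Give each defender a \emph{stake} $\pi_d$ in $v$, proportional to her \emph{odds} $p_d/(1-p_d)$, with the stakes summing to $1$. When a set $T$ of defenders catches an attacker at $v$, pay each $d\in T$ the amount
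\[
\pi_d+\frac{1}{|T|}\sum_{k\notin T}\pi_k .
\]
So each defender who is present collects her stake, and the stakes of the absent are split equally. We call this the \emph{odds scheme} of the defense. Our results are the following.

\begin{itemize}
\item \underline{Optimal sharing.} Under the odds scheme of any defense, every Nash equilibrium catches at least as many attackers as that defense guarantees. Under the odds scheme of an optimal defense, every Nash equilibrium catches exactly the fraction $\OPT$ (Theorem~\ref{thm:main}). This is our main result. It has versions for vertices of unequal value, for approximate equilibria, and for no-regret defenders facing best-responding attackers (Proposition~\ref{prop:robust}).

The odds are forced. If a rule does not make expected incomes proportional to the odds at some $p\in(0,1)^{\delta}$, then in some game whose optimal defense induces $p$, that rule leaves \emph{no} optimal equilibrium (Theorem~\ref{thm:necessary}). This game has defender-specific strategies and imperfect detection.

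\item \underline{Fair share.} When the defenders have a common strategy set, we determine the worst equilibrium of every instance and compute it in polynomial time. On a graph of fractional edge cover number $\rho^*$, it catches the fraction $1-(1-1/\rho^*)^\delta$. It remains an equilibrium under every scheme that uses the same rule at all vertices (Theorem~\ref{thm:worst}).

In general, every fair-share equilibrium catches at least $(1-1/e)\,\OPT$. With defender-specific strategies and imperfect detection, this factor is tight even for the \emph{best} equilibrium (Theorem~\ref{thm:best}).

\item \underline{Efficient design.} The odds scheme is easy to compute from a defense, but an optimal defense is hard to find. For graphs, we compute in polynomial time a scheme under which every equilibrium has Defense-Ratio at most $\rho^*/\delta+\delta/\rho^*$, and catches at least $19/27$ of what fully coordinated defenders can guarantee (Theorem~\ref{thm:graphs}). For general subnetworks, efficiently computed stakes cannot guarantee a constant factor above $1-1/e$ in all approximate equilibria unless $\mathcal{NP}=\mathrm{co}\mathcal{NP}$ (Theorem~\ref{thm:barrier}).
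\end{itemize}

\subsection{Related Work and Comparison}

The closest work is~\cite{MMP}. Games with a single defender, where sharing plays no role, were analyzed for edges in~\cite{MPPPS} and for connected subgraphs in~\cite{ADMS}.

Von Stengel and Koller~\cite{vSK} proved that for a team with a \emph{common} payoff, the team-maxmin value is attained in some equilibrium. Other equilibria can be worse; see also~\cite{BCDG}. In our setting, suitably paid rivals are therefore more reliable than altruists (Section~\ref{sec:worst}). The separate loss caused by independent randomization is studied in~\cite{BCDG,JPQST}.

If the attackers are frozen, the defenders play a covering game. Fair share then guarantees one half of the optimum, and rules that do not pay out exactly the reward can guarantee $1-1/e$ \cite{Gairing,Vetta}; see~\cite{MW} for a general framework. Sharing rules tailored to a \emph{pure} target profile appear in cost sharing~\cite{CRV,vFH} and in the allocation of scientific credit~\cite{KO}. We take the idea of tailoring from this literature. When the target defense has only one defender at each vertex, it is enough to give her priority there. The new difficulty arises when several defenders randomize over the same vertex. Collet and Korman~\cite{CK} obtain the best \emph{symmetric} mixed strategy as the unique \emph{symmetric} equilibrium of a covering game, by paying nothing when players collide.

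As in Holmstr\"om's theory of teams~\cite{Holm}, the essential constraint is that the reward is paid out exactly. If part of it could be withheld, one could pay the lowest-numbered detector $d$ the amount $\prod_{k>d}(1-p_k)$ and use a telescoping argument, in the manner of agent-by-agent policy improvement~\cite{Bert}. In a sharing scheme, a defender who catches an attacker alone must receive everything.

Summing the players' deviations to a target profile is the standard method of Vetta~\cite{Vetta} and Roughgarden~\cite{R15}. What we add is the odds rule and an inequality that makes this method lose nothing (Lemma~\ref{lem:main}). Theorem~\ref{thm:barrier} applies Roughgarden's method from~\cite{R14}.

\subsection{Road Map}

Section~\ref{sec:background} lists the results we quote. Section~\ref{sec:lemma} proves the inequality for a single vertex, and Section~\ref{sec:framework} defines the game. Sections~\ref{sec:optimal}, \ref{sec:fair} and~\ref{sec:design} deal with optimal sharing, fair share and efficient design. Section~\ref{sec:epilogue} discusses a limit of the main theorem and some open questions.

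\section{Background and Preliminaries}\label{sec:background}

Graphs have no isolated vertices. A \emph{Fractional Edge Cover} of $G=\langle V,E\rangle$ is a function $y:E\to\mathbb{R}_{\ge0}$ with $\sum_{e\ni v}y(e)\ge1$ for all $v\in V$. The minimum of $\sum_e y(e)$ is denoted $\rho^*=\rho^*(G)$. Besides the Minimax Theorem and Nash's existence theorem, we use three known results.

\begin{proposition}[{see \cite[Chapter 30]{Sch}}]\label{prop:cover}
One can compute in polynomial time a minimum Fractional Edge Cover with values in $\{0,\frac12,1\}$ whose edges of value $\frac12$ form vertex-disjoint odd cycles.
\end{proposition}

\begin{proposition}[\cite{vSK}]\label{prop:vsk}
Consider a finite game in which the members of a team have a common payoff, which a single adversary minimizes. Suppose a tuple of independent mixed strategies for the team maximizes its worst-case expected payoff. Then some mixed strategy of the adversary completes this tuple to a Nash equilibrium.
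\end{proposition}

\begin{proposition}[{\cite[Section 5]{Feige}}]\label{prop:feige}
Fix $\eta>0$. Given a family of subsets of $V$ and an integer $\delta$, it is $\mathcal{NP}$-hard to distinguish the case where some $\delta$ members cover $V$ from the case where any $\delta$ members cover at most $(1-1/e+\eta)|V|$ elements.
\end{proposition}

\section{A Combinatorial Lemma}\label{sec:lemma}

\subsection{Sharing Rules}

Let $\D=\{1,\dots,\delta\}$. A \emph{sharing rule} $f$ assigns to each non-empty $T\subseteq\D$ numbers $f(d,T)\ge0$, for $d\in T$, that sum to $1$. For $x\in[0,1]^{\D}$, let $T_x$ be the random set that contains each $d$ independently with probability $x_d$. Put
\[
\Hit(x)=1-\prod_{d\in\D}(1-x_d),\qquad \Prop_d(x)=\E\, f\big(d,T_x\cup\{d\}\big).
\]
Thus $\Prop_d(x)$ is the expected proportion that $d$ receives when she is present. It does not depend on $x_d$. Since the shares sum to $1$,
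\begin{equation}\label{eq:balance}
\sum_{d\in\D}x_d\,\Prop_d(x)=\Hit(x).
\end{equation}

\begin{definition}
For a probability vector $\pi$ on $\D$, the \textbf{stake rule} with stakes $\pi$ is
\[
f(d,T)=\pi_d+\frac1{|T|}\sum_{k\notin T}\pi_k .
\]
For $p\in[0,1)^{\D}$ with $p\ne0$, the \textbf{odds rule} of $p$ is the stake rule with
\[
\pi_d=\frac{\lambda_d}{\Lambda},\qquad\text{where}\quad \lambda_d=\frac{p_d}{1-p_d}\quad\text{and}\quad\Lambda=\sum_{k\in\D}\lambda_k .
\]
If some $p_d$ equals $1$, the odds rule has $\pi$ uniform on $\{d\mid p_d=1\}$. If $p=0$, it has $\pi$ uniform on $\D$.
\end{definition}

Uniform stakes give $f(d,T)=1/|T|$. So \emph{fair share is the odds rule of every constant vector}. The identity $1/(m+1)=\int_0^1(1-t)^m\,dt$ gives
\begin{align}
\Prop_d(x)&=\int_0^1\prod_{k\ne d}(1-tx_k)\,dt &&\text{for fair share,}\label{eq:fair}\\
\Prop_d(x)&=\pi_d+\sum_{j\ne d}\pi_j(1-x_j)\int_0^1\prod_{k\ne d,j}(1-tx_k)\,dt &&\text{for stakes }\pi.\label{eq:stake}
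\end{align}
For rational data, both expressions can be evaluated in polynomial time.

\subsection{The Odds Inequality}

The first step is an identity. It says that at $p$ itself, the expected incomes $p_d\Prop_d(p)$ are proportional to the odds.

\begin{lemma}\label{lem:identity}
Let $p\in[0,1)^{\D}$ with $p\neq0$. Under the odds rule of $p$, every $d\in\D$ satisfies
\[
(1-p_d)\,\Prop_d(p)=\frac{\Hit(p)}{\Lambda}.
\]
\end{lemma}

\begin{proof}
Write $Q=\prod_k(1-p_k)$ and $\lambda^R=\prod_{k\in R}\lambda_k$. Then $T_p=R$ with probability $Q\lambda^R$, so
\[
(1-p_d)\Prop_d(p)=Q\sum_{R\not\ni d}\lambda^R f(d,R\cup\{d\})
=\frac Q\Lambda\sum_{R\not\ni d}\Big(\lambda^{R\cup\{d\}}+\frac1{|R|+1}\sum_{k\notin R\cup\{d\}}\lambda^{R\cup\{k\}}\Big).
\]
A set $T$ that contains $d$ occurs once as $R\cup\{d\}$. A non-empty set $T$ that avoids $d$ occurs $|T|$ times as $R\cup\{k\}$, each time with coefficient $1/|T|$. Hence the right-hand side is $\frac Q\Lambda\sum_{T\ne\emptyset}\lambda^T=\Hit(p)/\Lambda$.
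\end{proof}

Now suppose the defenders follow some $x$ that is no more effective than $p$. The next lemma bounds the sum of the incomes they would obtain by returning to $p$ unilaterally.

\begin{lemma}[Odds Inequality]\label{lem:main}
Let $p,x\in[0,1]^{\D}$ with $\Hit(x)\le\Hit(p)$. Under the odds rule of $p$,
\[
\sum_{d\in\D}p_d\,\Prop_d(x)\ \ge\ \Hit(p).
\]
\end{lemma}

\begin{proof}
Write $\Phi(x)$ for the left-hand side, as a function on $[0,1]^\D$. The case $p=0$ is trivial. If some $p_d$ equals $1$, then $\Phi(x)\ge\sum_{d:\,p_d=1}\pi_d=1$. So assume that $0<\Hit(p)<1$.

Order $\D$ at random: draw the first element from $\pi$, and arrange the others uniformly. The earliest member of a set $T$ is $d$ with probability $f(d,T)$. Hence $\Prop_d(x)$ is the expectation of $\prod_k(1-x_k)$, where $k$ ranges over the predecessors of $d$. It follows that $\Phi$ is a multilinear polynomial with non-negative coefficients in the variables $z_k=(1-x_k)/(1-p_k)$:
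\[
\Phi(x)=\Hit(p)\sum_{R\subseteq\D}\mu_R\prod_{k\in R}z_k,\qquad \mu_R\ge0 .
\]
At $x=p$ all $z_k$ equal $1$, and $\Phi(p)=\Hit(p)$ by~\eqref{eq:balance}. So $\sum_R\mu_R=1$.

We claim that $\theta_k=\sum_{R\ni k}\mu_R$ does not depend on $k$. Obtain $p'$ from $p$ by raising coordinate $k$ to $1$. At $p'$ we have $z_k=0$ and $z_j=1$ for $j\ne k$, so $\Phi(p')=\Hit(p)(1-\theta_k)$. Also $\Prop_k(p')=\Prop_k(p)$. By~\eqref{eq:balance} and Lemma~\ref{lem:identity},
\[
1=\sum_d p'_d\Prop_d(p')=\Phi(p')+(1-p_k)\Prop_k(p)=\Hit(p)(1-\theta_k)+\frac{\Hit(p)}{\Lambda}.
\]
This proves the claim. Let $\theta\ge0$ be the common value.

Finally, $\Hit(x)\le\Hit(p)$ means that $\prod_k z_k\ge1$. The weighted inequality of arithmetic and geometric means gives
\[
\frac{\Phi(x)}{\Hit(p)}\ \ge\ \prod_{R}\Big(\prod_{k\in R}z_k\Big)^{\mu_R}=\Big(\prod_{k\in\D}z_k\Big)^{\theta}\ \ge\ 1 .\qedhere
\]
\end{proof}

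\section{Game-Theoretic Framework}\label{sec:framework}

\subsection{The Strategic Game}

A \textbf{\emph{defense game}} has a finite vertex set $V$, $\alpha\ge1$ attackers, and the set $\D$ of defenders.
\begin{itemize}
\item Each attacker has strategy set $V$. Defender $d$ has a finite non-empty strategy set $S_d\subseteq[0,1]^V$.
\item A defender who plays $s$ detects an attacker at $v$ with probability $s(v)$, independently of the other defenders.
\item An attacker has utility $1$ if nobody detects him. Otherwise he is \emph{caught} and has utility $0$.
\end{itemize}
A \textbf{\emph{scheme}} specifies a sharing rule $f_v$ for each vertex $v$. For each attacker at $v$ who is detected by exactly the set $T$, each $d\in T$ receives $f_v(d,T)$. The utility of a defender is the sum of her receipts. A \textbf{\emph{stake scheme}} uses only stake rules.

The game is \textbf{\emph{symmetric}} if all $S_d$ equal one set $S$. It is a \textbf{\emph{subnetwork game}} if in addition $S\subseteq\{0,1\}^V$. It is the \textbf{\emph{edge game}} of a graph $G$ if $S$ consists of the incidence vectors of the edges. The edge game with fair share is the game $\mathsf{AD}_{\alpha,\delta}(G)$ of~\cite{MMP}. In statements about complexity, strategy sets are listed explicitly, numbers are rational, and $\delta$ is given in unary.

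\subsection{Nash Equilibria}

A \textbf{\emph{defense}} $x$ consists of a mixed strategy $x_d$ for each defender. We write $x_d(v)$ for the resulting probability that $d$ detects an attacker at $v$, and $x(v)=(x_d(v))_{d\in\D}$. The defense guarantees to catch the fraction
\[
\MinHit(x)=\min_{v\in V}\Hit(x(v)).
\]
We record the attackers' mixed strategies by the distribution $w$, where $w(v)$ is the expected fraction of attackers at $v$. A vertex is \emph{attacked} if $w(v)>0$. If defender $d$ deviates from the profile $(x,w)$ to the mixed strategy $y_d$, her expected utility is
\[
\mathsf U_d(y_d;x,w)=\alpha\sum_{v\in V}w(v)\,y_d(v)\,\Prop_d(x(v)),
\]
where $\Prop_d(x(v))$ refers to the rule $f_v$. By~\eqref{eq:balance},
\begin{equation}\label{eq:total}
\sum_{d\in\D}\mathsf U_d(x_d;x,w)=\alpha\sum_{v\in V}w(v)\,\Hit(x(v)).
\end{equation}
As in~\cite{MMP}, the best-response conditions say that $(x,w)$ is a Nash equilibrium if and only if:
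\begin{enumerate}
\item[\sf(1)] $\Hit(x(v))=\MinHit(x)$ at every attacked vertex $v$.
\item[\sf(2)] For every defender $d$, the strategy $x_d$ maximizes $\mathsf U_d(\,\cdot\,;x,w)$.
\end{enumerate}
A Nash equilibrium therefore catches the expected fraction $\MinHit(x)$, and its \textbf{\emph{Defense-Ratio}} is $1/\MinHit(x)$. In an \textbf{\emph{$\varepsilon$-Nash equilibrium}}, no attacker can gain more than $\varepsilon$ by deviating, and no defender can gain more than $\varepsilon\alpha/\delta$.

\subsection{Benchmarks}

Define
\[
\OPT=\max_x\MinHit(x),\qquad \kappa=\max_x\min_{v\in V}\sum_{d\in\D}x_d(v).
\]
A defense that attains $\OPT$ is \textbf{\emph{optimal}}. By the Union Bound, $\OPT\le\min\{1,\kappa\}$. This upper bound also applies to defenders who correlate their choices.

In a symmetric game, let $\nu$ be the value of the zero-sum game in which one player picks $s\in S$, the other picks $v\in V$, and the first receives $s(v)$. Averaging the defenders' strategies shows that $\kappa=\delta\nu$. In an edge game, a distribution on edges hits every vertex with probability at least $c>0$ exactly when it is $c$ times a Fractional Edge Cover. So $\nu=1/\rho^*$, and under every scheme the Defense-Ratio is at least $\rho^*/\delta$.

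\section{Optimal Reward-Sharing}\label{sec:optimal}

\subsection{Sufficiency of the Odds}

The \textbf{\emph{odds scheme}} of a defense $p$ uses the odds rule of $p(v)$ at each vertex $v$.

\begin{theorem}\label{thm:main}
Consider any defense game, with the odds scheme of any defense $p$.
\begin{enumerate}
\item[\sf(i)] Every Nash equilibrium $(x,w)$ satisfies $\MinHit(x)\ge\MinHit(p)$.
\item[\sf(ii)] If $p$ is optimal, then every Nash equilibrium catches exactly the fraction $\OPT$, and $p$ is itself the defense of a Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
For {\sf(i)}, suppose that $\MinHit(x)<\MinHit(p)$. By Condition {\sf(1)}, every attacked vertex $v$ has $\Hit(x(v))<\Hit(p(v))$, so Lemma~\ref{lem:main} applies there. Together with~\eqref{eq:total}, this gives
\[
\sum_d\mathsf U_d(p_d;x,w)\ \ge\ \alpha\sum_v w(v)\Hit(p(v))\ >\ \alpha\sum_v w(v)\Hit(x(v))=\sum_d\mathsf U_d(x_d;x,w).
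\]
Hence some defender $d$ gains by switching to $p_d$, which contradicts Condition {\sf(2)}.

The first claim of {\sf(ii)} follows from {\sf(i)}. For the second, we find a suitable $w$ in three cases.
\begin{itemize}
\item Suppose $\OPT=0$. Then some vertex has detection probability $0$ under all strategies, since otherwise a fully mixed defense would have positive $\MinHit$. Put all attackers on that vertex.

\item Suppose $\OPT=1$. At every vertex $v$, each defender with a positive stake has $p_d(v)=1$. So $\Prop_d(p(v))$ is exactly the stake of $d$ in $v$, and under $p_d$ she already collects all her stakes with certainty. Any $w$ will do.

\item Suppose $0<\OPT<1$. Apply Proposition~\ref{prop:vsk}, with the probability of a catch as the common payoff. It gives a distribution $\omega$ on the vertices with $\Hit(p(v))=\OPT$ such that each $p_d$ maximizes, over all $y_d$,
\[
\sum_v\omega(v)\,y_d(v)\prod_{k\ne d}(1-p_k(v))=(1-\OPT)\sum_v\frac{\omega(v)\,y_d(v)}{1-p_d(v)} .
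\]
The sums run over the support of $\omega$. On this support, let $w(v)$ be proportional to $\omega(v)\Lambda_v$, where $\Lambda_v$ is the sum of the odds at $v$. Condition {\sf(1)} holds. By Lemma~\ref{lem:identity}, $\mathsf U_d(y_d;p,w)$ is a positive constant times the displayed expression. So Condition {\sf(2)} holds as well.\qedhere
\end{itemize}
\end{proof}

Since no defense exceeds $\OPT$, we obtain a max-min formula.

\begin{corollary}
In every defense game,
\[
\max_{\text{schemes}}\ \min_{\text{equilibria}}\MinHit\ =\ \max_{\text{schemes}}\ \max_{\text{equilibria}}\MinHit\ =\ \OPT .
\]
\end{corollary}

For an example, take two defenders on the disjoint union of a triangle $abc$ and an edge $uv$. Let the first play $uv$ and $ab$ with probabilities $\frac57$ and $\frac27$. Let the second play $ab$, $ac$ and $bc$ with probabilities $\frac15$, $\frac25$ and $\frac25$. This defense has $\MinHit=\frac57$. The first defender gets the whole stake in $u$ and $v$, and the second gets the whole stake in $c$. Their stakes in $a$ and in $b$ are $\frac4{19}$ and $\frac{15}{19}$. Every equilibrium then catches at least $\frac57$ of the attackers. Under fair share, some equilibrium catches only $\frac{16}{25}$ (Theorem~\ref{thm:worst}).

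\subsection{Robustness}

Because Lemma~\ref{lem:main} concerns one vertex at a time, the guarantee extends in several directions.

\begin{proposition}\label{prop:robust}
Consider the odds scheme of a defense $p$.
\begin{enumerate}
\item[\sf(i)] Modify the game so that an attacker at $v$ has expected utility $\varphi_v(\Hit(x(v)))$, with $\varphi_v$ strictly decreasing, and the reward shared at $v$ is $b_v>0$. In every Nash equilibrium, each attacker has utility at most $\max_v\varphi_v(\Hit(p(v)))$.
\item[\sf(ii)] Every $\varepsilon$-Nash equilibrium satisfies $\MinHit(x)\ge\MinHit(p)-\sqrt{3\varepsilon}$.
\item[\sf(iii)] Let $p$ be optimal, and consider a sequence of $N$ profiles that satisfy Condition {\sf(1)}. Suppose no defender could raise her total expected utility by more than $R$ by using one fixed strategy in all of them. Then the average expected fraction caught is at least $\OPT-\delta R/(\alpha N)$.
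\end{enumerate}
\end{proposition}

\begin{proof}
{\sf(i)} In equilibrium, every attacked vertex gives an attacker the same utility. If this utility exceeds the bound, then $\Hit(x(v))<\Hit(p(v))$ at every attacked $v$. The proof of Theorem~\ref{thm:main}{\sf(i)} applies with $w(v)b_v$ in place of $w(v)$.

{\sf(ii)} Put $h=\MinHit(x)$ and $h^*=\MinHit(p)$, and assume that $\gamma=h^*-h>0$. The attackers' condition gives $\sum_vw(v)\Hit(x(v))\le h+\varepsilon$. So the vertices with $\Hit(x(v))>h^*$ have total weight $W\le\varepsilon/\gamma$. Lemma~\ref{lem:main} applies at all other vertices. With the defenders' condition and~\eqref{eq:total}, it gives
\[
h^*(1-W)\ \le\ \frac1\alpha\sum_d\mathsf U_d(p_d;x,w)\ \le\ h+2\varepsilon .
\]
Hence $\gamma\le2\varepsilon+\varepsilon/\gamma\le3\varepsilon/\gamma$.

{\sf(iii)} In each profile, every attacked vertex has $\Hit(x(v))\le\OPT\le\Hit(p(v))$. So $\sum_d\mathsf U_d(p_d;x,w)\ge\alpha\OPT$. Sum over the sequence and use~\eqref{eq:total}.
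\end{proof}

\subsection{Necessity of the Odds}

Say that a sharing rule \textbf{\emph{pays by the odds}} at $p\in(0,1)^\D$ if the quantity $A_d=(1-p_d)\Prop_d(p)$ is the same for all $d$. Equivalently, the expected incomes $p_d\Prop_d(p)=\lambda_dA_d$ are proportional to the odds.

\begin{theorem}\label{thm:necessary}
Let $\delta\ge2$ and $p\in(0,1)^\D$.
\begin{enumerate}
\item[\sf(i)] Suppose a sharing rule $f$ does not pay by the odds at $p$. Then there is a defense game on two vertices $u,v$ with a unique optimal defense $x$, which has $x(v)=p$, such that no scheme with $f_v=f$ has an equilibrium attaining $\OPT$.
\item[\sf(ii)] The odds rule of $p$ is the only stake rule that pays by the odds at $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\sf(i)} Choose $i,j$ with $A_i>A_j$, and put $h=\Hit(p)$. For small $t>0$ let $\tau=t+2t^2$. Then $(1-t)(1+\tau)>1$ and $t^2A_i>\tau^2A_j$. Write strategies as pairs $(s(v),s(u))$. Each defender $k\ne i,j$ has the single strategy $(p_k,0)$. The other two have the following strategies, which lie in $[0,1]^2$ when $t$ is small:
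\[
\begin{array}{c|c|c}
&\text{first}&\text{second}\\\hline
i&(p_i,\ h)&\big(p_i+t(1-p_i),\ \ h-\tau(1-h)\big)\\
j&(p_j,\ 0)&\big(p_j-\tau(1-p_j),\ \ t\big)
\end{array}
\]
Suppose $i$ and $j$ use their second strategies with probabilities $a$ and $b$. The escape probabilities at $v$ and $u$ are
\[
(1-h)(1-ta)(1+\tau b)\qquad\text{and}\qquad(1-h)(1+\tau a)(1-tb).
\]
Their product is $(1-h)^2\psi(a)\psi(b)$, where $\psi(a)=(1-ta)(1+\tau a)$. The function $\psi$ is concave with $\psi(0)=1<\psi(1)$, so it exceeds $1$ on $(0,1]$. Hence $a=b=0$ is the unique optimal defense.

Suppose this defense forms an equilibrium with $w$. Whatever the rule at $u$, the expected proportion of $i$ there is $1$, and that of $j$ is at least $1-h$. Condition {\sf(2)} for $i$ and $j$ gives
\[
w(v)\,tA_i\le w(u)\,\tau(1-h),\qquad w(u)\,t(1-h)\le w(v)\,\tau A_j .
\]
Therefore $w(v)t^2A_i\le w(v)\tau^2A_j$. This forces $w(v)=0$, and then $w(u)=0$, which is impossible.

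{\sf(ii)} Let $\xi$ be the indicator vector of $\D\setminus T_p$. For stakes $\pi$ we have $A_d=\E[\xi_d\,f(d,T_p\cup\{d\})]=(M\pi)_d$, where
\[
M=\E\left[\frac{\xi\xi^{\top}+|T_p|\operatorname{diag}(\xi)}{|T_p|+1}\right].
\]
For each $d$, with positive probability $T_p$ is non-empty and avoids $d$. So $M$ is positive definite. If all $A_d$ are equal, then by~\eqref{eq:balance} they equal $\Hit(p)/\Lambda$. This determines $M\pi$, and hence $\pi$. By Lemma~\ref{lem:identity}, the solution is the odds rule.
\end{proof}

\section{Fair Share}\label{sec:fair}

\subsection{Worst-Case Nash Equilibria}\label{sec:worst}

Fair share is the odds scheme of every defense in which all defenders behave alike. This observation identifies its worst equilibrium.

\begin{theorem}\label{thm:worst}
Consider a symmetric defense game.
\begin{enumerate}
\item[\sf(i)] Under fair share, every Nash equilibrium has $\MinHit\ge1-(1-\nu)^\delta$.
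\item[\sf(ii)] One can compute in polynomial time a profile with $\MinHit=1-(1-\nu)^\delta$ that is a Nash equilibrium under every scheme using the same rule at all vertices.
\end{enumerate}
In particular, for every graph $G$ and all $\alpha$ and $\delta$, the worst Defense-Ratio of $\mathsf{AD}_{\alpha,\delta}(G)$ is exactly
\[
\frac1{1-\big(1-1/\rho^*(G)\big)^{\delta}} .
\]
\end{theorem}

\begin{proof}
Use Linear Programming to compute optimal strategies $y$ and $w$ of the zero-sum game that defines $\nu$. Then $y(v)\ge\nu$ for all $v$, with equality when $w(v)>0$. Also $\sum_vw(v)s(v)\le\nu$ for all $s\in S$. The defense $p=(y,\dots,y)$ has $\MinHit(p)=1-(1-\nu)^\delta$, and its odds scheme is fair share. So Theorem~\ref{thm:main} gives {\sf(i)}.

For {\sf(ii)}, consider $(p,w)$. Every attacked vertex has $p(v)=(\nu,\dots,\nu)$, so Condition {\sf(1)} holds. Since the rule is the same everywhere, $\Prop_d(p(v))$ takes one value $c_d\ge0$ on all attacked vertices. The utility of $d$ from a strategy $s$ is then $\alpha c_d\sum_vw(v)s(v)$, which $y$ maximizes. This is Condition {\sf(2)}.
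\end{proof}

So on each symmetric instance, fair share has the best worst-case equilibrium among the schemes that ignore location. The profile $(p,w)$ is also an equilibrium when every defender maximizes the \emph{total} catch: the same argument applies with $c_d=(1-\nu)^{\delta-1}$.

A Nash equilibrium of $\mathsf{AD}_{\alpha,\delta}(G)$ can thus be computed in polynomial time for every $\delta$. By~\eqref{eq:fair}, a proposed rational equilibrium can also be verified in polynomial time.

Without symmetry, the following bound holds.

\begin{proposition}\label{prop:poa}
In any defense game with fair share, every Nash equilibrium has
\[
\MinHit\ \ge\ 1-e^{-\kappa}\ \ge\ (1-1/e)\,\OPT .
\]
\end{proposition}

\begin{proof}
Let $h=\MinHit(x)$; we may assume $h<1$. We have $1-tz\ge(1-z)^t$ for $t\in[0,1]$ and $z\in[0,1)$. So~\eqref{eq:fair} gives $\Prop_d(x(v))\ge\int_0^1(1-h)^tdt$ at every attacked vertex. Sum the defenders' deviations to a defense that attains $\kappa$. By~\eqref{eq:total}, $h\ge\kappa\int_0^1(1-h)^tdt$. If $h=0$, then $\kappa=0$. Otherwise the integral equals $-h/\ln(1-h)$, and so $-\ln(1-h)\ge\kappa$. The second inequality follows from concavity and $\OPT\le\min\{1,\kappa\}$.
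\end{proof}

\subsection{Best-Case Nash Equilibria}

In general defense games, selecting a good equilibrium cannot replace the choice of stakes.

\begin{theorem}\label{thm:best}
For every $\varepsilon>0$ there is a defense game with $\OPT=1$ in which every Nash equilibrium under fair share has $\MinHit\le1-1/e+\varepsilon$. Hence, over all defense games, the Price of Anarchy and the Price of Stability of fair share with respect to $\OPT$ both equal $e/(e-1)$.
\end{theorem}

The game consists of layers of defenders who may abandon their posts. The first layer does so unconditionally, and each layer then causes the next to follow. We need a fact about the function
\[
g(B,a)=\int_0^1\Big(B\big(1-t(1-a)\big)-1\Big)e^{-taB}\,dt,
\]
which will measure the gain from abandoning a post.

\begin{lemma}\label{lem:g}
Let $a\in[0,1]$. Then $g(B,a)>0$ if $B>2$. The same holds if $B>1$ and $ae^{-aB}\ge e^{-B}$.
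\end{lemma}

\begin{proof}
Put $y=aB$ and $J(y)=\int_0^1se^{sy}ds$. The integrand is $B(1-t)e^{-ty}+(ty-1)e^{-ty}$, so
\[
g(B,a)=e^{-y}\big(BJ(y)-1\big).
\]
The function $J$ is increasing, with $J(0)=\frac12$ and $J(1)=1$. This settles the first claim, and the second when $y\ge1$.

In the remaining case, $0<y<1<B$ and $ye^{-y}\ge Be^{-B}$. Then
\[
B-y\ \ge\ \ln(B/y)\ >\ \frac{2(B-y)}{B+y},
\]
so $B>2-y$. The function $(2-y)J(y)$ equals $1$ at $y=0$ and at $y=1$. It is concave in between, since its second derivative is $\int_0^1s^2\big(s(2-y)-2\big)e^{sy}ds\le0$. Hence $BJ(y)>(2-y)J(y)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
Choose $\beta\in(1,3)$ with $e^{-\beta}\ge1/e-\varepsilon/2$. By Lemma~\ref{lem:g} and compactness, there is $\gamma\in(0,\varepsilon/2)$ such that for all $B\in[\beta,3]$ and $a\in[0,1]$,
\begin{equation}\label{eq:margin}
g(3,a)\ge4\gamma\qquad\text{and}\qquad\max\big\{g(B,a),\ e^{-B}-ae^{-aB}\big\}\ge4\gamma .
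\end{equation}
Fix $3=B_1>\dots>B_L=\beta$ with consecutive differences at most $\gamma$, and let $n$ be large.

\emph{The game.} Each of $L$ layers has $n$ vertices and $n$ defenders, and each defender has her own vertex in her layer. A defender of layer $\ell$ has two strategies.
\begin{itemize}
\item If she \emph{guards}, she detects with probability $1$ at her own vertex and $0$ elsewhere.
\item If she \emph{roams}, she detects with probability $0$ at her own vertex, $q_\ell=B_\ell/(n-1)<1$ at the other vertices of her layer, and $1/n^2$ at all vertices of other layers.
\end{itemize}
If everybody guards, every attacker is caught. So $\OPT=1$.

\emph{Each layer behaves uniformly.} Fix a Nash equilibrium. A defender whose own vertex is not attacked earns nothing by guarding and a positive amount by roaming. So she roams with probability $1$.

If a defender of layer $\ell$ roams with probability $a$, the escape probability at her vertex is $a/(1-q_\ell a)$ times a positive factor common to the layer. This is strictly increasing in $a$. So the owners of attacked vertices have the largest roaming probability in their layer. If all vertices of the layer are attacked, all its roaming probabilities are therefore equal. Otherwise the largest one is $1$, and all equal $1$. Write $a_\ell$ for the common value.

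\emph{Estimates.} At a vertex of layer $\ell$, let $m_\ell$ be the escape probability. Let $P_\ell$ be the expected proportion of the owner, and $P'_\ell$ that of any other defender of the layer. The defenders of other layers contribute a factor between $1-L/n$ and $1$ to $m_\ell$ and to the integrand in~\eqref{eq:fair}. So, up to errors that vanish uniformly as $n\to\infty$,
\[
m_\ell\approx a_\ell e^{-a_\ell B_\ell},\qquad P_\ell\approx\int_0^1e^{-ta_\ell B_\ell}dt,\qquad P'_\ell\approx\int_0^1\big(1-t(1-a_\ell)\big)e^{-ta_\ell B_\ell}dt .
\]
We take $n$ so large that, for all possible values of $a_1,\dots,a_L$,
\[
|m_\ell-a_\ell e^{-a_\ell B_\ell}|\le\gamma\qquad\text{and}\qquad|B_\ell P'_\ell-P_\ell-g(B_\ell,a_\ell)|\le\gamma .
\]
Let $W_\ell$ be the total weight of $w$ on layer $\ell$. Sum, over the defenders of the layer, the utility of roaming minus the utility of guarding. The result is at least $\alpha W_\ell(B_\ell P'_\ell-P_\ell)$. So if $W_\ell>0$ and $g(B_\ell,a_\ell)\ge4\gamma$, some defender of the layer strictly prefers to roam, and $a_\ell=1$.

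\emph{All layers roam.} We prove that $a_\ell=1$ by induction on $\ell$. This is already known if $W_\ell=0$. So assume $W_\ell>0$; it suffices to show that $g(B_\ell,a_\ell)\ge4\gamma$. For $\ell=1$, this is the first part of~\eqref{eq:margin}. For $\ell>1$, Condition {\sf(1)} gives $m_\ell\ge m_{\ell-1}$. Since $a_{\ell-1}=1$,
\[
a_\ell e^{-a_\ell B_\ell}\ \ge\ m_{\ell-1}-\gamma\ \ge\ e^{-B_{\ell-1}}-2\gamma\ \ge\ e^{-B_\ell}-3\gamma .
\]
The second part of~\eqref{eq:margin} now gives $g(B_\ell,a_\ell)\ge4\gamma$.

Hence $m_L\ge e^{-\beta}-\gamma\ge1/e-\varepsilon$, which is the claimed bound. The matching upper bound on both prices is Proposition~\ref{prop:poa}.
\end{proof}

\section{Computing the Stakes}\label{sec:design}

Given a defense, its odds scheme takes $O(\delta|V|)$ arithmetic operations to compute. Finding an optimal defense is $\mathcal{NP}$-hard already for edge games, by the reduction from {\sf PARTITION INTO TRIANGLES} in~\cite{MMP}. Indeed, for $|V|=3\delta$, a defense attains the upper bound $2/3$ exactly when each vertex is hit by a single defender with probability $2/3$. This means that the defenders play uniformly on disjoint triangles. However, Theorem~\ref{thm:main} turns any approximately optimal defense into a scheme with the same guarantee.

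\subsection{Graphs}

\begin{theorem}\label{thm:graphs}
Consider an edge game, and put $r=\delta/\rho^*$. One can compute in polynomial time a stake scheme under which every Nash equilibrium has
\[
\MinHit\ \ge\ \max\Big\{\frac{19}{27}\min\{1,r\},\ \frac{r}{1+r^2}\Big\}.
\]
In particular, every equilibrium has Defense-Ratio at most $\rho^*/\delta+\delta/\rho^*$.
\end{theorem}

\begin{proof}
We construct one defense for each bound, and output the odds scheme of the better one.

Take the cover $y$ of Proposition~\ref{prop:cover}. List its edges of positive value so that the edges $e_1,\dots,e_m$ of each cycle of $\frac12$-edges are consecutive, in the order $e_1,e_m,e_2,e_{m-1},\dots$. Two adjacent edges of such a cycle are then at most two positions apart.

For a parameter $h\le1$, lay the listed edges along $[0,h\rho^*)$ as half-open segments of lengths $h\,y(e)$. If a vertex $v$ lies on one of the cycles, let $I_v$ be the union of the segments of its two cycle edges. Otherwise, let $I_v$ be the segment of one incident edge of value $1$. Each $I_v$ has length $h$.

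For a parameter $L\le1$ with $\delta L\ge h\rho^*$, give defender $d$ the interval $[(d-1)L,dL)$. She assigns to each edge a probability equal to the length of its overlap with her interval. Probability that remains unassigned at the end is placed arbitrarily.

\emph{First bound.} Take $h=\min\{1,r\}$ and $L=1$. Each $I_v$ lies in a window of length at most $3/2$, so it meets the intervals of at most three defenders. By the inequality of arithmetic and geometric means, $v$ is hit with probability at least $1-(1-h/3)^3\ge\frac{19}{27}h$.

\emph{Second bound.} Take $h=r/(1+r^2)\le\frac12$ and $L=1/(1+r^2)$. Each defender has spare probability $1-L=hr\ge h^2$.

Let $t$ be the left end of the interval of defender $d$. Call $v$ \emph{split at $d$} if $I_v$ meets both $[0,t)$ and $[t,\infty)$. Let $e$ be the edge whose segment contains $t$. Suppose a split vertex $v$ is not an end of $e$. Then $v$ has one cycle edge listed before $e$ and one after $e$, so $e$ lies on the same cycle. The edges of this cycle listed up to $e$ form a path with $e$ at one end, and $v$ must be its other end. Hence two edges cover all vertices split at $d$. Defender $d$ adds probability $h^2/2$ to each of these two edges.

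Fix $v$, and let $m_1,\dots,m_k>0$ be the overlaps of $I_v$ with successive defenders' intervals. They sum to $h$. The vertex $v$ is split at each of these defenders except the first. So for $i\ge2$, the $i$-th of them hits $v$ with probability at least $m_i+h^2/2$. Assume inductively that the first $i-1$ together hit $v$ with probability at least $X=m_1+\dots+m_{i-1}$. Then the first $i$ do so with probability at least
\[
X+(1-X)\big(m_i+h^2/2\big)\ \ge\ X+m_i ,
\]
because $(1-X)h^2/2\ge h^2/4\ge Xm_i$. Hence $v$ is hit with probability at least $h$.
\end{proof}

For comparison, when $\delta\le\rho^*$, the worst Defense-Ratio under fair share is $\rho^*/\delta+\frac{\delta-1}{2\delta}+O(\delta/\rho^*)$ by Theorem~\ref{thm:worst}. The stakes remove the constant term.

\subsection{General Subnetworks}

In a subnetwork game with $\OPT=1$ we have $\nu\ge1/\delta$. So by Proposition~\ref{prop:robust}{\sf(ii)}, every $\varepsilon$-Nash equilibrium under fair share has $\MinHit\ge1-1/e-\sqrt{3\varepsilon}$. Efficiently computed stakes are unlikely to improve this constant.

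\begin{theorem}\label{thm:barrier}
Fix $\eta>0$. Suppose a polynomial time algorithm maps each subnetwork game to a rational stake scheme and a rational $\varepsilon>0$, such that whenever $\OPT=1$, every $\varepsilon$-Nash equilibrium has $\MinHit\ge1-1/e+\eta$. Then $\mathcal{NP}=\mathrm{co}\mathcal{NP}$.
\end{theorem}

\begin{proof}
View an instance of Proposition~\ref{prop:feige}, with parameter $\eta/2$, as a subnetwork game with one attacker, and run the algorithm on it. Call a rational $\varepsilon$-Nash equilibrium with $\MinHit<1-1/e+\eta$ a \emph{certificate}. By~\eqref{eq:stake}, certificates can be checked in polynomial time.

If some $\delta$ members cover $V$, then $\OPT=1$ and there is no certificate. In the other case, averaging over the vertices shows that every defense has $\MinHit\le1-1/e+\eta/2$. A Nash equilibrium exists, and the utilities are multilinear in the mixed strategies and lie in $[0,1]$. So rounding the equilibrium to polynomially many bits gives a certificate. Thus the negative instances of an $\mathcal{NP}$-hard problem have short certificates.
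\end{proof}

\section{Epilogue}\label{sec:epilogue}

With the right division of rewards, selfish defenders catch as many attackers as any independently randomizing defenders can guarantee, and they do so in every Nash equilibrium.

This result needs the assumption, also made in~\cite{MMP}, that all attackers have the same options. Suppose one attacker is confined to a vertex $z$, while another chooses between $v_1$ and $v_2$. Let defender $d\in\{1,2\}$ monitor $v_d$ with probability $a_d$, and $z$ otherwise. The guaranteed catch is $1-a_1a_2+\min\{a_1,a_2\}$, which is maximized only at $a_1=a_2=\frac12$. There, under any scheme, the two defenders' utilities from choosing $z$ sum to $\frac32$. Their utilities from choosing their own vertices sum to $1$. So they cannot both be indifferent, and the optimum is not an equilibrium.

Three questions remain open. ({\it i})~What is the best guarantee a scheme can offer against attackers of several types? ({\it ii})~On graphs, how far can the best fair-share equilibrium be from $\OPT$? ({\it iii})~How well can $\OPT$ be approximated on graphs in polynomial time?

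\end{document}
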